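\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\En}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Mis}{\mathcal{M}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\cube}{\{0,1\}^d}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{{\bf 1}\left\{#1\right\}}

\begin{document}
\setlength{\parskip}{2mm}
\setlength{\parindent}{0pt}

\title{Online Learning: Polynomial Thresholds and Bit-Flip Smoothing}
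\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothed analysis suggests that worst-case lower bounds in online learning are fragile: thresholds on an interval become learnable under exponentially small noise. We ask how much of this survives when the data are bits and the noise flips them. For polynomial threshold functions of a fixed degree $k\ge3$ on $\cube$, regret is of order $\sqrt{Td^k}$ on i.i.d.\ data and $\sqrt{Td^{k+1}}$ in the worst case. Existing bounds for smoothed adversaries do not improve on the latter even when a quarter of the bits are flipped. We show that for a flip probability $1/d\le\gamma\le d^{-\Omega(1)}$ the minimax regret is, up to constants, the smaller of $T$ and $\sqrt{T(d^k\log d+d\gamma^{-k})}$. For larger $\gamma$ the formula is correct within a factor $\sqrt{\log d}$. Thus about $d^{1/k}$ flips per example are necessary and sufficient to reach the i.i.d.\ rate, up to logarithms. The lower bound builds an error-correcting code into the classifier. The upper bound rests on a Kraft-type inequality for polynomials and uses no anti-concentration. Finally, we show that under sparse noise the optimal number of mistakes in the realizable game grows as $\log^kT$ until it reaches its worst-case value.
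\end{abstract}

\section{Introduction}
\label{sec:intro}

Rakhlin, Sridharan and Tewari \cite{RST11} introduced the smoothed adversary, whose worst-case moves are corrupted by random noise before they reach the learner. Their example is the class of thresholds on the unit interval. It has infinite Littlestone dimension, yet uniform noise of width $\gamma$ brings the regret down to $O(\sqrt{T\log(T/\gamma)})$. They read this as evidence that the Littlestone dimension is brittle, and they formulated the model for an arbitrary noisy channel. In this paper we examine how far their conclusion extends for the most basic channel, which flips each of $d$ bits independently with probability $\gamma$.

Most later work replaces the channel by the assumption that each example has density at most $1/\sigma$ with respect to a fixed measure \cite{HRS20,HRS21,BDGR22,VBRS26}. For a class of VC dimension $N$, Haghtalab, Roughgarden and Shetty \cite{HRS21} prove a regret bound of order $\sqrt{TN\log(T/\sigma)}$. Block and Simchowitz \cite{BS22} obtain mistake bounds logarithmic in $T$ for linear and polynomial classifiers under bounded densities on a Euclidean ball. More general constraints are studied in \cite{BK25,BSR26}, which characterize when sublinear regret is possible. Bit flips have been used as a smoothing device by Kou and Meka \cite{KM25}, who consider the computational complexity of batch learning.

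On the cube every class is finite, so the question is quantitative. It is most interesting for classes whose Littlestone dimension is much larger than their VC dimension, and polynomial threshold functions are a standard example. In degree $k$ the VC dimension is of order $d^k$, while the logarithm of the size of the class (see \cite{BV19}) and the Littlestone dimension are of order $d^{k+1}$. The density assumption does not help here. Every measure gives some point mass at most $2^{-d}$, so $1/\sigma\ge(2-2\gamma)^d$, and for $\gamma\le1/4$ the bound of \cite{HRS21} is no better than the worst-case rate. The lower bound of \cite{HRS21} does not apply either, since its adversary is free to choose the shape of the distribution. To our knowledge, it was not known whether even a constant noise rate reduces the regret for these classes.

We determine the value of the game for every fixed degree $k\ge3$. If $\rho\ge1$ bits are flipped on average, the worst-case regret is divided by $\rho^{k/2}$, and this continues until the i.i.d.\ rate is reached, up to a factor $\sqrt{\log d}$. Under this channel, therefore, the worst-case complexity is not brittle. It decays polynomially in the amount of noise.

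The lower bound uses the fact that a cubic polynomial can decode a repetition code. This lets the adversary send $\Omega(d)$ bits through the channel and compare them with any one of about $\gamma^{-k}$ coefficients. The main work is to show that no other use of polynomials does better. One cannot argue that noise creates a margin, because a polynomial on the cube can be exponentially small with constant probability, and its scale can change from one part of the cube to another. We argue algebraically. A dimension count shows that the noise around roughly $\gamma^{-k}$ well-chosen points determines most of the classifier, and each such point takes $d$ bits to name.

Section~\ref{sec:value} defines the game and states the main theorem. The Kraft-type inequality is proved in Section~\ref{sec:kraft} and turned into a regret bound in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:realizable} treats the realizable game. The more routine proofs are collected in the Appendix.

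\section{Value of the Game}
\label{sec:value}

Throughout, $d\ge k\ge2$ and $0\le\gamma\le1/2$. The symbols $c_k$ and $C_k$ denote positive constants that depend only on $k$ and may change from line to line, and $\asymp$ hides such constants. Logarithms are natural unless a base is shown. We put
$$m=\min\{d,1/\gamma\},\qquad N=\binom{d}{\le k}=\sum_{j=0}^k\binom dj\asymp d^k .$$
For $S\subseteq[d]$ let $x^S=\prod_{i\in S}x[i]$, and let $\phi(x)=(x^S)_{|S|\le k}\in\{0,1\}^N$ be the feature vector of $x\in\cube$. A polynomial of degree at most $k$ is identified with its coefficients, so that $p(x)=\inner{p,\phi(x)}$. Our class is
$$\F=\{x\mapsto\sign p(x):p\in\reals^N\},\qquad \sign(0)=1 .$$
For a \emph{center} $z\in\cube$, let $P_z$ be the law of the point obtained by flipping each bit of $z$ independently with probability $\gamma$. On round $t=1,\ldots,T$ of the smoothed game of \cite{RST11},
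\begin{itemize}
\addtolength{\itemsep}{-0.5\baselineskip}
\item the learner announces a distribution $q_t$ on $\F$;
\item the adversary selects a center $z_t$ and a label $y_t\in\{\pm1\}$;
\item $x_t\sim P_{z_t}$ and $f_t\sim q_t$ are drawn, and the learner pays $\ind{f_t(x_t)\ne y_t}$.
\end{itemize}
All moves and draws are revealed at the end of the round. The minimax regret is
$$\Val_T=\inf_{q_1}\sup_{z_1,y_1}\En_{f_1,x_1}\cdots\inf_{q_T}\sup_{z_T,y_T}\En_{f_T,x_T}\left[\sum_{t=1}^T\ind{f_t(x_t)\ne y_t}-\min_{f\in\F}\sum_{t=1}^T\ind{f(x_t)\ne y_t}\right].$$
With independent Rademacher signs $\epsilon_t$, define
$$\Rad_T=\sup_{z_1}\En_{x_1\sim P_{z_1}}\En_{\epsilon_1}\cdots\sup_{z_T}\En_{x_T\sim P_{z_T}}\En_{\epsilon_T}\left[\max_{f\in\F}\sum_{t=1}^T\epsilon_tf(x_t)\right].$$
Theorem 23 of \cite{RST11} bounds $\Val_T$ by twice this expression, with the loss $(1-y_tf(x_t))/2$ in place of $f(x_t)$ and with the suprema taken over $y_t$ as well. Since $-y_t\epsilon_t$ is again a fresh sign, that bound equals $\Rad_T$. Conversely, if the labels are fair coins, every learner has expected loss $T/2$ and expected regret $\frac12\En\max_f\sum_ty_tf(x_t)$. Hence
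\begin{align}
\label{eq:sandwich}
\tfrac12\Rad_T\le\Val_T\le\Rad_T .
\end{align}
The lower bound also holds for a learner who sees $x_t$ first and predicts arbitrarily.

\begin{theorem}
\label{thm:main}
Let $k\ge3$. For all $d\ge k$, $T\ge1$ and $\gamma\in[0,1/2]$,
$$c_k\min\left\{T,\sqrt{T\,(d^k\log m+d\,m^k)}\right\}\ \le\ \Val_T\ \le\ C_k\min\left\{T,\sqrt{T\,(d^k\log d+d\,m^k)}\right\}.$$
\end{theorem}

The two sides agree up to a constant whenever $\gamma\le d^{-\alpha}$ for a fixed $\alpha>0$. For larger noise rates a gap of at most $O(\sqrt{\log d})$ remains. The range in which the second term dominates has a simple description in terms of the expected number of flips.

\begin{corollary}
Let $k\ge3$, $T\ge d^{k+1}$ and $\rho=\gamma d$. If $1\le\rho\le(d/\log d)^{1/k}$, then $\Val_T\asymp\rho^{-k/2}\sqrt{Td^{k+1}}$.
\end{corollary}

\section{A Kraft Inequality for Polynomials}
\label{sec:kraft}

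Disjoint sets have total probability at most one under a single distribution. We need a substitute for this fact when each set is measured from its own center. Disjointness alone is of no use, since the codewords of a good code have exponentially many disjoint neighborhoods of probability close to one. We therefore require the sets to be separated by polynomials of degree $k$.

\begin{definition}
Given a \emph{level function} $\lambda:\cube\to\reals$, the \emph{closure} of $A\subseteq\cube$ is
$$\cl(A)=\Big\{x\in\cube:\ \phi(x)\in\spn\{\phi(x'):x'\in A,\ \lambda(x')\le\lambda(x)\}\Big\}.$$
Sets $Z_1,\ldots,Z_n\subseteq\cube$ are \emph{independent} if, for some level function, each of them is disjoint from the closure of the union of the others.
\end{definition}

It is immediate that $\cl$ is monotone, that $A\subseteq\cl(A)$, and that $\cl(\cl(A))=\cl(A)$. In particular, independent sets are disjoint.

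\begin{theorem}
\label{thm:kraft}
Let $0<\gamma\le1/2$ and let $Z_1,\ldots,Z_n$ be independent. For all centers $z_1,\ldots,z_n$ and every integer $L\ge1$,
$$\sum_{i=1}^nP_{z_i}(Z_i)^{1/L}\le\left(\frac L\gamma-1\right)^k .$$
In particular, at most $2(L/\gamma)^k$ of the sets satisfy $P_{z_i}(Z_i)\ge2^{-L}$.
\end{theorem}

The bound does not depend on $d$. The following example shows that its order in $\gamma$ is correct.

\begin{example}
For polynomials $p_1,\ldots,p_n$ of degree at most $k$, the layers $Z_i=\{p_1=\cdots=p_{i-1}=0,\ p_i\ne0\}$ of the associated decision list are independent, with $\lambda=-i$ on $Z_i$. Suppose $h=\lfloor1/\gamma\rfloor\le d$. Let the $p_i$ be the $\binom hk$ monomials of degree $k$ in $h$ variables, and let $z_i$ be the indicator of the variables of $p_i$. Then $P_{z_i}(Z_i)\ge(1-\gamma)^h\ge1/4$ for all $i$.
\end{example}

The proof uses the Hilbert function $H_Z(r)$, the dimension of the space of polynomials of degree at most $r$ restricted to $Z$. Counting dimensions after multiplying by polynomials of much higher degree is an idea found in the work of Smolensky \cite{Smo93}. The closest statements we know are the bounds of Keevash and Sudakov \cite{KS05} and of Nie and Wang \cite{NW15}, which compare $H_Z$ with the cardinality of one set. The down-closed family of monomials used below is standard (see \cite{MR16}), and the passage from $\gamma$ to $\gamma/L$ is the argument of Bollob\'as and Thomason \cite{BT87}.

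\begin{proof}[\textbf{Proof of Theorem~\ref{thm:kraft}}]
By continuity we may assume $\gamma<1/2$. We first show that for every $r\ge0$,
\begin{align}
\label{eq:hilbert}
\sum_{i=1}^nH_{Z_i}(r)\le\binom{d}{\le r+k}.
\end{align}
Choose $B_i\subseteq Z_i$ of size $H_{Z_i}(r)$ on which polynomials of degree at most $r$ can take arbitrary values. For $x\in B_i$, let $a_x$ be such a polynomial that equals $1$ at $x$ and $0$ on the rest of $B_i$. By independence, there is a polynomial $b_x$ of degree at most $k$ that equals $1$ at $x$ and vanishes at all points of the other sets whose level is at most $\lambda(x)$. List the points of $\bigcup_iB_i$ by non-decreasing level. The product $a_xb_x$ equals $1$ at $x$ and vanishes at every earlier point. These products are therefore linearly independent functions on the cube of degree at most $r+k$, which proves \eqref{eq:hilbert}.

Next, identify points of the cube with subsets of $[d]$. For $0<\beta<1/2$ let $\mu_\beta$ be the product measure with bias $\beta$, and put $\theta=\beta/(1-\beta)$. Write $A_{\le r}$ for the members of a family $A$ that have size at most $r$. Since $\theta^{|S|}=(1-\theta)\sum_{r\ge|S|}\theta^r$,
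\begin{align}
\label{eq:abel}
\mu_\beta(A)=(1-\beta)^d(1-\theta)\sum_{r\ge0}\theta^r\,|A_{\le r}| .
\end{align}

Fix $i$ and let $Z=\{x\oplus z_i:x\in Z_i\}$. This change of variables preserves degrees, so $H_Z=H_{Z_i}$, and $\mu_\gamma(Z)=P_{z_i}(Z_i)$. Order the subsets $S\subseteq[d]$ by size, breaking ties by $\sum_{j\in S}2^j$. Let $\Delta_i$ consist of those $S$ for which $x^S$, as a function on $Z$, is not a linear combination of earlier monomials. Then $|(\Delta_i)_{\le r}|=H_Z(r)$.

The family $\Delta_i$ is closed under taking subsets. Indeed, if $S'$ precedes $S$ and $j\notin S$, then $S'\cup\{j\}$ precedes $S\cup\{j\}$. Multiplying a linear dependence by $x[j]$ thus shows that $S\notin\Delta_i$ implies $S\cup\{j\}\notin\Delta_i$.

The matrix of values of the monomials of degree at most $r$ at the points of weight at most $r$ is unitriangular. Hence $H_Z(r)\ge|Z_{\le r}|$ for all $r$, and \eqref{eq:abel} gives $\mu_\gamma(\Delta_i)\ge\mu_\gamma(Z)$. Now set $\beta=\gamma/L$. The union of $L$ independent samples from $\mu_\beta$ has bias at most $\gamma$, so it lies in $\Delta_i$ with probability at least $\mu_\gamma(\Delta_i)$. When it does, all $L$ samples lie in $\Delta_i$. Therefore
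$$P_{z_i}(Z_i)\le\mu_\gamma(\Delta_i)\le\mu_\beta(\Delta_i)^L .$$
Finally, by \eqref{eq:abel} and \eqref{eq:hilbert},
$$\sum_{i=1}^n\mu_\beta(\Delta_i)\le(1-\beta)^d(1-\theta)\sum_{r\ge0}\theta^r\binom{d}{\le r+k}\le\theta^{-k}\mu_\beta(\cube)=\left(\frac L\gamma-1\right)^k . \qedhere$$
\end{proof}

\section{Upper Bounds}
\label{sec:upper}

We now use Theorem~\ref{thm:kraft} to describe a classifier, up to a small error under every $P_z$, with few bits. The starting point is a classical consequence of Cramer's rule \cite{Mur71}.

\begin{lemma}
\label{lem:cramer}
For every $f\in\F$ there is $p\in\reals^N$ with $1\le f(x)p(x)\le N^N$ on the cube. Moreover, $|\F|\le2^{(d+1)N}$.
\end{lemma}

Fix one such $p$ for each $f$, and let $\cl_f$ be the closure for the level function
$$\lambda(x)=\lfloor\log_2|p(x)|\rfloor\in\{0,\ldots,N^2-1\}.$$
Call $g:\cube\to\{-1,0,1\}$ a \emph{partial copy} of $f$ if $g(x)\in\{0,f(x)\}$ for all $x$.

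The next lemma says that $f$ is cheap to describe on the closure of a small known set. A point of the closure may need exponentially large coefficients when expressed in terms of that set. Integrality of a Gram determinant shows that the total cost of this ill-conditioning is small. Integrality is used in a similar way for outlier removal in \cite{DV04}.

\begin{lemma}
\label{lem:encode}
For every nonempty $A\subseteq\cube$ there is a class $\G(A)$ of at most $(38|A|N^3)^N$ functions that contains, for each $f\in\F$, a partial copy of $f$ which is nonzero on $\cl_f(A)$.
\end{lemma}

\begin{proof}
Go through $A$ by non-decreasing level, keeping each point whose feature vector is outside the span of those already kept. Call the kept points $v_1,\ldots,v_M$, where $M\le N$. Put $r_i=2^{\lambda(v_i)}$ and $W_i=\spn\{\phi(v_1),\ldots,\phi(v_i)\}$. When $\phi(x)\in W_M$, let $i(x)\ge1$ be the least $i$ with $\phi(x)\in W_i$. By construction,
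\begin{align}
\label{eq:margin}
x\in\cl_f(A)\quad\Longrightarrow\quad\phi(x)\in W_M\ \text{ and }\ |p(x)|\ge r_{i(x)} .
\end{align}
Let $e_1,\ldots,e_M$ be the Gram--Schmidt orthonormalization of $\phi(v_1),\ldots,\phi(v_M)$. Round $\inner{p,e_i}$ down to a multiple $\xi_i$ of $r_i/(3N)$, and set $p'=\sum_i\xi_ie_i$. Since $r_1\le\cdots\le r_M$ and $\|\phi(x)\|_2\le\sqrt N$, the Cauchy--Schwarz inequality gives
\begin{align}
\label{eq:round}
|p(x)-p'(x)|\le r_{i(x)}/3\qquad\text{whenever }\phi(x)\in W_M .
\end{align}
Define $g(x)=\sign p'(x)$ if $\phi(x)\in W_M$ and $|p'(x)|>r_{i(x)}/2$, and $g(x)=0$ otherwise. By \eqref{eq:round}, $g$ is a partial copy of $f$. By \eqref{eq:margin} and \eqref{eq:round}, it is nonzero on $\cl_f(A)$.

It remains to count. The function $g$ is determined by the list $(v_i,r_i)_{i\le M}$ and the numbers $\xi_i$. There are at most $(1+|A|N^2)^N\le(2|A|N^2)^N$ lists. Fix one, and let $a_i=\inner{\phi(v_i),e_i}\in(0,\sqrt N]$. We have $|p'(v_i)|\le|p(v_i)|+r_i/3\le3r_i$, while $p'(v_i)-a_i\xi_i$ is determined by $\xi_1,\ldots,\xi_{i-1}$. Given these earlier values, $\xi_i$ therefore lies in an interval of length $6r_i/a_i$, and it has at most $1+18N/a_i\le19N/a_i$ possible values. The product $\prod_ia_i^2$ is the Gram determinant of linearly independent integer vectors, so it is at least $1$. Thus there are at most $(19N)^N$ choices of $(\xi_i)$.
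\end{proof}

For a single center, a small set with a large closure is obtained by sampling.

\begin{lemma}
\label{lem:sample}
For every integer $L\ge1$ and every center $z$ there is a set $A_z$ of at most $2^{L+2}dN^2$ points such that $P_z(\cl_f(A_z))\ge1-2^{-L}$ for all $f\in\F$.
\end{lemma}

Given $L$, fix these sets. For a list $C$ of centers write $A_C=\bigcup_{z\in C}A_z$. The key step is that a short list works for all $2^d$ centers at once. We combine Theorem~\ref{thm:kraft} with a leave-one-out argument, as in Clarkson's sampling lemma \cite{Cla95}, and with the minimax theorem, as in the compression scheme of Moran and Yehudayoff \cite{MY16}.

\begin{lemma}
\label{lem:centers}
Let $\gamma>0$ and $f\in\F$. There is a random list $C$ of $L\lceil4(L/\gamma)^k\rceil$ centers such that, for every center $z$,
$$\En_C\,P_z\big(x\notin\cl_f(A_C)\big)\le3\cdot2^{-L}.$$
\end{lemma}

\begin{proof}
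Put $\delta=2^{-L}$ and $n=\lceil4(L/\gamma)^k\rceil$. Say that a list $C$ \emph{serves} $z$ if $P_z(\cl_f(A_C))\ge1-2\delta$. Take any centers $z_1,\ldots,z_{n+1}$, let $C_i$ be the list with $z_i$ removed, and define
$$Z_i=\cl_f(A_{z_i})\setminus\cl_f(A_{C_i}).$$
Every $Z_j$ with $j\ne i$ lies in $\cl_f(A_{C_i})$, and hence so does the closure of their union. The sets $Z_i$ are thus independent. If $C_i$ does not serve $z_i$, then $P_{z_i}(Z_i)\ge\delta$ by Lemma~\ref{lem:sample}. By Theorem~\ref{thm:kraft}, this happens for at most $2(L/\gamma)^k\le n/2$ indices.

Now draw the $z_i$ independently from an arbitrary distribution $\nu$. By exchangeability, the first $n$ serve the last with probability at least $1/2$. So for every $\nu$ some list of length $n$ serves a set of $\nu$-measure at least $1/2$. By von Neumann's minimax theorem, there is a random list of length $n$ that serves each fixed $z$ with probability at least $1/2$. Let $C$ be the concatenation of $L$ independent copies. It fails to serve $z$ with probability at most $\delta$, and the claim follows.
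\end{proof}

The last ingredient is chaining with brackets, in the manner of Ossiander \cite{Oss87}. Brackets were applied to smoothed adversaries in \cite{HRS20}. Here they are random, which causes no difficulty.

\begin{lemma}
\label{lem:chain}
Let $D\ge1$, and for $j\ge1$ let $\G_j$ be a class of $\{-1,0,1\}$-valued functions with $\log|\G_j|\le j^{k+1}D$. Suppose that for each $j$ every $f\in\F$ has a random partial copy $g_j\in\G_j$ with $\En\,P_z(g_j=0)\le2^{-j}$ for all $z$. Then $\Rad_T\le C_k\sqrt{TD}$.
\end{lemma}

\begin{proof}[\textbf{Proof of the upper bound in Theorem~\ref{thm:main}}]
Clearly $\Val_T\le T$. By \eqref{eq:sandwich}, it suffices to verify the hypothesis of Lemma~\ref{lem:chain} with $D=C_k(d^k\log d+dm^k)$. If $\gamma<1/d$, then $m=d$, and by Lemma~\ref{lem:cramer} we may take $\G_j=\F$.

Otherwise $m=1/\gamma$. Put $L=j+2$ and $n=L\lceil4(Lm)^k\rceil\le5L^{k+1}m^k$. Let $\G_j$ be the union of the classes $\G(A_C)$ over all $2^{dn}$ lists $C$ of length $n$. Lemmas~\ref{lem:encode} and~\ref{lem:centers} provide the random partial copies. Since $m\le d$,
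$$\log|\G_j|\le dn+N\log\big(38\,n\,2^{L+2}dN^5\big)\le C_k\,j^{k+1}\big(dm^k+d^k\log d\big). \qedhere$$
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

The adversary runs a binary search on each of many coefficients. Without noise, this way of forcing mistakes on threshold functions goes back to Maass and Tur\'an \cite{MT94}, and the conversion to regret is due to Ben-David, P\'al and Shalev-Shwartz \cite{BPS09}. The following version tolerates unreliable comparisons.

\begin{lemma}
\label{lem:search}
Let $I$ be a nonempty finite set and $b\ge1$ an integer. Suppose there are functions $f_a\in\F$, indexed by $a\in\{0,\ldots,2^b-1\}^I$, and centers $z(i,\tau)$, indexed by $i\in I$ and $\tau\in\{0,\ldots,2^b-1\}$, such that
$$P_{z(i,\tau)}\Big(f_a(x)=\sign\big(a_i-\tau+\tfrac12\big)\Big)\ge\tfrac34\qquad\text{for all }a,i,\tau .$$
Then $\Rad_T\ge\frac14\min\{T,\sqrt{Tb|I|}\}$.
\end{lemma}

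Only about $m$ bits can be expected to cross the channel untouched. This is enough to address $m^k$ coefficients, but seems to allow only $m$ bits of precision for each. In degree three or more, the classifier can correct errors in the number $\tau$, and the precision rises to order $d$.

\begin{proposition}
\label{prop:code}
If $k\ge3$ and $m\ge8k$, then $\Rad_T\ge c_k\min\big\{T,\sqrt{T\,m^k\min\{d,m^2\}}\big\}$.
\end{proposition}

\begin{proof}
Let $h=\lfloor m/8\rfloor$ and $b=\lfloor\min\{d,m^2\}/24\rfloor\ge1$. Call the first $h$ coordinates the \emph{head}, and split the next $3b$ into triples. Let $\mathrm{Maj}_j(x)$ be the majority of the $j$th triple. The majority of three bits $u,v,w$ equals $uv+vw+uw-2uvw$, so
\begin{align}
\label{eq:code}
p_a(x)=\sum_{S\subseteq[h],\,|S|=k}a_S\,x^S-R(x)+\frac12,\qquad R(x)=\sum_{j=1}^b2^{j-1}\mathrm{Maj}_j(x),
\end{align}
has degree at most $k$. Let $z(S,\tau)$ have the indicator of $S$ as its head, three copies of the binary digit of $\tau$ of value $2^{j-1}$ in the $j$th triple, and zeros elsewhere.

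The probability that a head bit is flipped, or that some triple receives two or more flips, is at most $h\gamma+3b\gamma^2\le1/4$. Outside this event, $p_a(x)=a_S-\tau+1/2$. Apply Lemma~\ref{lem:search} to $f_a=\sign p_a$, with $|I|=\binom hk\ge c_km^k$.
\end{proof}

The other term comes from using order $d^k$ coefficients, each at a precision that the noise cannot blur.

\begin{proposition}
\label{prop:dense}
For all $d\ge k\ge2$ we have $\Rad_T\ge c_k\min\big\{T,\sqrt{Td^k\log m}\big\}$.
\end{proposition}

\begin{proof}[\textbf{Proof of the lower bound in Theorem~\ref{thm:main}}]
If $m\ge\max\{8k,\sqrt d\}$, combine the two propositions with \eqref{eq:sandwich}. Otherwise $dm^k\le C_kd^k$, and since $m\ge2$, Proposition~\ref{prop:dense} suffices.
\end{proof}

\begin{remark}
The upper bound of Theorem~\ref{thm:main} and Proposition~\ref{prop:dense} hold for $k=2$ as well, but the majority decoder is not available. Replacing the triples in \eqref{eq:code} by $h$ single bits gives the lower bound with $m^3$ in place of $dm^2$. For quadratic thresholds our bounds therefore agree within $\sqrt{\log d}$ when $\gamma\ge d^{-1/2}$. We have not closed the gap for $1/d\ll\gamma\ll d^{-1/2}$.
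\end{remark}

\section{The Realizable Game}
\label{sec:realizable}

Suppose now that the adversary fixes $f^*\in\F$ in advance and then chooses the centers adaptively. On each round the learner sees $x_t\sim P_{z_t}$, predicts a label, and is told $f^*(x_t)$. Let $\Mis_T$ be the minimax expected number of mistakes.

Over a long game the adversary can afford to wait for the rare rounds on which a longer head survives intact. As a result, the degree appears in the exponent of $\log T$, in contrast with the bounds for continuous noise in \cite{BS22}.

\begin{theorem}
\label{thm:mistakes}
Let $k\ge3$, $0<\gamma\le d^{-1+1/k}$ and $T\ge d^{2k+2}$. Then
$$\Mis_T\asymp d\,\min\left\{d,\frac{\log T}{\gamma}\right\}^k .$$
\end{theorem}

The upper bound uses Theorem~\ref{thm:kraft} with $L$ of order $\log T$, and the lower bound uses the polynomials \eqref{eq:code}. The proof is at the end of the Appendix.

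\appendix
\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cramer}}]
Adding a small positive constant to a polynomial representing $f$ and rescaling shows that the polyhedron $\{p:f(x)\inner{p,\phi(x)}\ge1\text{ for all }x\}$ is nonempty. The feature vectors span $\reals^N$, so the polyhedron has a vertex $p$. This vertex solves $N$ linearly independent equations $\inner{p,\phi(x)}=f(x)$. Thus $N$ labeled points determine $p$, and hence $f$, which gives the bound on $|\F|$. By Cramer's rule, every coefficient of $p$ has absolute value at most $N!$, so $|p(x)|\le N\cdot N!\le N^N$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sample}}]
Fix $f$. In any list of points, at most $N$ entries lie outside the closure of the other entries. Indeed, when such entries are sorted by level, each feature vector is outside the span of the preceding ones. By exchangeability, an i.i.d.\ sample $A$ of size $2^{L+1}N$ from $P_z$ satisfies $\En\,P_z(x\notin\cl_f(A))\le2^{-L-1}$. By Markov's inequality, $P_z(\cl_f(A))\ge1-2^{-L}$ with probability at least $1/2$. The union of $2dN$ independent samples of this size fails for $f$ with probability at most $2^{-2dN}<1/|\F|$. Some realization therefore works for all $f$.
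\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
Since $\Rad_T\le T$, we may assume $T\ge2D$. Let $J=\lfloor\log_2(T/D)\rfloor$, and for $j\le J$ let $\eta_j=\sqrt{2^jD/T}\le1$. Put $\G_0=\{0\}$ and $g_0=0$. Let $U_j$ be the set of $\{-1,0,1\}$-valued functions of the form $g-g'$ with $g\in\G_j$ and $g'\in\G_{j-1}$. Fix any adaptive rule for choosing the centers, and define
\begin{align*}
X_j&=\max_{u\in U_j}\sum_{t=1}^T\big[\epsilon_tu(x_t)-\eta_jP_{z_t}(u\ne0)\big],&
Y&=\max_{g\in\G_J}\sum_{t=1}^T\big[\ind{g(x_t)=0}-2P_{z_t}(g=0)\big].
\end{align*}
We have $\cosh\eta-1\le\eta^2$ for $0\le\eta\le1$, and $e-1\le2$. Conditionally on the past, therefore,
$$\En\,e^{\eta_j\epsilon_tu(x_t)}\le e^{\eta_j^2P_{z_t}(u\ne0)},\qquad\En\,e^{\ind{g(x_t)=0}}\le e^{2P_{z_t}(g=0)} .$$
It follows that $\En e^{\eta_jX_j}\le|U_j|$ and $\En e^Y\le|\G_J|$. By Jensen's inequality, $\En X_j\le2j^{k+1}D/\eta_j$ and $\En Y\le J^{k+1}D$.

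Now fix the outcome of the game and a function $f$, and write $f=\sum_{j=1}^J(g_j-g_{j-1})+(f-g_J)$. All the $g_j$ are partial copies of $f$. Hence $g_j-g_{j-1}$ belongs to $U_j$ and is nonzero only where $g_j$ or $g_{j-1}$ vanishes, and $|f-g_J|=\ind{g_J=0}$. Thus
$$\sum_{t}\epsilon_tf(x_t)\le\sum_{j=1}^J\Big[X_j+\eta_j\sum_t\big(P_{z_t}(g_j=0)+P_{z_t}(g_{j-1}=0)\big)\Big]+Y+2\sum_tP_{z_t}(g_J=0).$$
Averaging over the random $g_j$ bounds the right side by $\sum_j(X_j+3\cdot2^{-j}\eta_jT)+Y+2^{1-J}T$, which does not depend on $f$. Taking the maximum over $f$ and then expectations,
$$\Rad_T\le\sqrt{TD}\,\sum_{j\ge1}(2j^{k+1}+3)2^{-j/2}+(J^{k+1}+4)D .$$
The series converges, and $J^{k+1}+4\le C_k2^{J/2}\le C_k\sqrt{T/D}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:search}}]
Let $B=\min\{T,b|I|\}$, and form $B$ consecutive blocks of $\ell=\lfloor T/B\rfloor\ge T/(2B)$ rounds. Each block fixes one binary digit of $a$, the digits of each $a_i$ being taken from the most significant down. To fix the next digit of $a_i$, let $\tau$ consist of the digits already fixed, followed by a one and then zeros, and play $z(i,\tau)$ throughout the block. If the sum $\Sigma$ of the signs in the block is nonnegative, set the digit to one. Otherwise set it to zero. Digits left over at the end are set to zero.

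For the resulting $a$, we have $\sign(a_i-\tau+1/2)=\sign\Sigma$ in every block. Both $a$ and the centers depend only on the signs. Conditionally on all the signs, a block therefore contributes at least $|\Sigma|/2$ in expectation to $\sum_t\epsilon_tf_a(x_t)$. Rounds after the last block, played at any fixed center, contribute zero in expectation. By Khintchine's inequality $\En|\Sigma|\ge\sqrt{\ell/2}$, so $\Rad_T\ge\frac B2\sqrt{\ell/2}\ge\frac14\sqrt{TB}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:dense}}]
We first show that $\Rad_T\ge c\min\{T,\sqrt{TN}\}$ for an absolute constant $c>0$. As $\Rad_T$ is non-decreasing in $T$, we may take $T$ odd. Choose the centers uniformly at random, so that the $x_t$ are i.i.d.\ uniform. With $\chi_S$ denoting the parity characters, let $K(x,x')=\sum_{|S|\le k}\chi_S(x)\chi_S(x')$ and $p=\sum_t\epsilon_tK(x_t,\cdot)$.

Given $(x_t,\epsilon_t)$, we have $\epsilon_tp(x_t)=N+Y$, where $Y$ is a sum of $T-1$ i.i.d.\ symmetric variables of variance $N$. By symmetry, $\En[\epsilon_t\sign p(x_t)]\ge\Pr(|Y|<N)$. Now $Y$ is distributed as the difference of two i.i.d.\ centered variables of variance at most $NT/2$. Each lies in $[-\sqrt{NT},\sqrt{NT}]$ with probability at least $1/2$, and this range is covered by at most $2\sqrt{T/N}+1$ disjoint half-open intervals of length $N$. By the Cauchy--Schwarz inequality, the two variables fall in the same interval with probability at least $1/(8\sqrt{T/N}+4)$. Summing over $t$ proves the claim.

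This settles the proposition when $m$ is bounded in terms of $k$, so assume $m$ is large. Let $n$ be the largest power of two not exceeding $d/(k+1)$, and let $w_1,\ldots,w_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix. Put $\zeta=1-2\gamma$ and $b=\lfloor\frac14\log_2m\rfloor$. For large $m$ we have $b\ge1$ and $2^{b+1}\le n$. Let $v^0,\ldots,v^k\in\{\pm1\}^n$ be disjoint blocks of the vector $2x-{\bf 1}$. With $I=[n]^k$, define
$$p_a(x)=\sum_{i\in I}\frac{a_i+1/2}{2^b}\prod_{l=1}^k\frac{\inner{w_{i_l},v^l}}{\zeta n}-\frac{\inner{{\bf 1},v^0}}{\zeta n}.$$
At the center $z(i,\tau)$, set $v^l=w_{i_l}$ for $l\ge1$, and let $v^0$ have average $\tau/2^b$. This is possible because $n$ and $n\tau/2^b$ are both even.

Under $P_{z(i,\tau)}$ we have $\inner{w_j,v^l}/(\zeta n)=\ind{j=i_l}+\xi^l_j$ for $l\ge1$. The vectors $\xi^l$ are independent and centered, and their covariance is $\kappa/n$ times the identity, where $\kappa=\zeta^{-2}-1$. Hence $p_a(x)$ has mean $(a_i-\tau+1/2)/2^b$. In the expansion of the first sum, each nonempty $E\subseteq[k]$ contributes $n^{|E|}$ products $\prod_{l\in E}\xi^l_{j_l}$. All these products are orthogonal, have second moment $(\kappa/n)^{|E|}$, and carry coefficients in $[0,1]$. Therefore
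$$\operatorname{Var}p_a(x)\le(1+\kappa)^k-1+\kappa/n\le C_k/m .$$
By Chebyshev's inequality, the sign of $p_a(x)$ differs from that of its mean with probability at most $4^{b+1}C_k/m\le4C_k/\sqrt m\le1/4$. Lemma~\ref{lem:search} applies, with $b|I|\ge c_kd^k\log m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mistakes}}]
\emph{Upper bound.} The Weighted Majority algorithm \cite{LW94}, run on a finite class $\G$, makes $O(\log|\G|+M^*)$ mistakes on any sequence on which some member of $\G$ makes $M^*$ mistakes. If $\gamma^{-1}\log T\ge d$, take $\G=\F$ and use Lemma~\ref{lem:cramer}.

Otherwise $\gamma>1/d$. Let $L=\lceil\log_2(2N^2T)\rceil\le C_k\log T$ and $\delta=2^{-L}$, and take the sets $A_z$ from Lemma~\ref{lem:sample}. For $f=f^*$, build a list $C$ as follows, starting from the empty list. As long as there are a level $\ell$ and a center $z$ with
$$P_z\big(\lambda(x)=\ell,\ x\notin\cl_f(A_C)\big)>2\delta,$$
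choose such a pair $(\ell_i,z_i)$ with the smallest level. Let $Z_i$ be the set of points of level $\ell_i$ in $\cl_f(A_{z_i})\setminus\cl_f(A_C)$, and then append $z_i$ to $C$.

We have $P_{z_i}(Z_i)\ge\delta$. The levels $\ell_i$ do not decrease, because the closure only grows. At step $i$, the earlier sets lie in $\cl_f(A_C)$ and have level at most $\ell_i$. Hence no point of $Z_i$ has its feature vector in the span of $\phi(Z_1\cup\cdots\cup Z_{i-1})$. So the sets are independent, for the level function that equals $i$ on $Z_i$. By Theorem~\ref{thm:kraft}, the process stops within $2(L/\gamma)^k$ steps. At that point, $P_z(x\notin\cl_f(A_C))\le2\delta N^2\le1/T$ for all $z$.

Let $\G$ be the union of the classes $\G(A_C)$ over all nonempty lists of at most this length, with the value $0$ read as the prediction $+1$. By Lemma~\ref{lem:encode}, some member of $\G$, depending only on $f^*$, makes at most one mistake in expectation. Moreover,
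$$\log|\G|\le C_k\big(d\gamma^{-k}\log^kT+d^k\log T\big).$$
The first term dominates because $d\gamma^{-k}\ge d^k$.

\emph{Lower bound.} Both constant functions belong to $\F$, so $\Mis_T\ge1/2$, and we may assume $d\ge24k$. Use the construction \eqref{eq:code} with
$$h=\left\lfloor\min\left\{\frac d2,\frac{\log T}{4\gamma}\right\}\right\rfloor\ge k,\qquad b=\left\lfloor\frac d{24}\right\rfloor .$$
Let $f_a$ be the sign of $p_a(x)+K(\sum_{j\le h}x[j]-k)$, where $K>\max_{a,x}|p_a(x)|$. If the head of $x$ does not have weight $k$, then $f_a(x)$ does not depend on $a$. If the head is the indicator of a $k$-set $S'$, then $f_a(x)$ records whether $a_{S'}\ge R(x)$.

Fix a center $z(S,\tau)$. The head is untouched with probability $\pi=(1-\gamma)^h\ge e^{-2\gamma h}\ge T^{-1/2}$. Since $\gamma^2\le1/d$, we have $R(x)=\tau$ with probability at least $1-3b\gamma^2\ge7/8$, independently of the head. The probability that the head has weight $k$ is
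$$\sum_{j}\binom kj\binom{h-k}j\gamma^{2j}(1-\gamma)^{h-2j}\le\pi(1+4h\gamma^2)^k\le3^k\pi .$$

Let $f^*=f_a$, where the $B=b\binom hk\le\sqrt T$ binary digits of $a$ are independent fair bits. We expose these digits gradually, which can only help the learner. After a round whose head is the indicator of a $k$-set $S'$, expose further digits of $a_{S'}$, from the most significant down, until the exposed prefix differs from that of $R(x)$ or no digits remain. This determines the label and exposes at most two new digits in expectation. The unexposed digits remain independent and fair.

Call a round \emph{active} if it begins with some digit unexposed, and let $U$ be the number of active rounds. In an active round, the adversary takes the first $S$ for which $a_S$ has an unexposed digit. It plays $z(S,\tau)$, where $\tau$ is the exposed prefix followed by a one and then zeros. With probability at least $7\pi/8$, the head is untouched and $R(x)=\tau$. The label is then given by an unexposed digit, and the learner errs with probability $1/2$. So the expected number of mistakes is at least $\frac7{16}\pi\En U$, while the expected number of exposed digits is at most $2\cdot3^k\pi\En U$.

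If all digits are exposed by the end with probability at least $1/2$, then $\pi\En U\ge B/(4\cdot3^k)$. Otherwise $U=T$ with probability at least $1/2$, and $\pi\En U\ge\sqrt T/2\ge B/2$. In both cases
$$\Mis_T\ge c_kB\ge c_k\,d\min\{d,\gamma^{-1}\log T\}^k . \qedhere$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{BV19} P.~Baldi and R.~Vershynin. Polynomial threshold functions, hyperplane arrangements, and random tensors. \emph{SIAM Journal on Mathematics of Data Science}, 2019.

\bibitem{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem{BK25} M.~Blanchard and S.~Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.

\bibitem{BSR26} M.~Blanchard, A.~Shetty, and A.~Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

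\bibitem{BDGR22} A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. In \emph{COLT}, 2022.

\bibitem{BS22} A.~Block and M.~Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. In \emph{NeurIPS}, 2022.

\bibitem{BT87} B.~Bollob\'as and A.~Thomason. Threshold functions. \emph{Combinatorica}, 1987.

\bibitem{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 1995.

\bibitem{DV04} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences}, 2004.

\bibitem{HRS20} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis of online and differentially private learning. In \emph{NeurIPS}, 2020.

\bibitem{HRS21} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. In \emph{FOCS}, 2021.

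\bibitem{KS05} P.~Keevash and B.~Sudakov. Set systems with restricted cross-intersections and the minimum rank of inclusion matrices. \emph{SIAM Journal on Discrete Mathematics}, 2005.

\bibitem{KM25} Y.~Kou and R.~Meka. Smoothed agnostic learning of halfspaces over the hypercube. arXiv:2511.17782, 2025.

\bibitem{LW94} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 1994.

\bibitem{MT94} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}. MIT Press, 1994.

\bibitem{MR16} S.~Moran and C.~Rashtchian. Shattered sets and the Hilbert function. In \emph{MFCS}, 2016.

\bibitem{MY16} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 2016.

\bibitem{Mur71} S.~Muroga. \emph{Threshold Logic and Its Applications}. Wiley, 1971.

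\bibitem{NW15} Z.~Nie and A.~Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. \emph{Journal of Combinatorial Theory, Series A}, 2015.

\bibitem{Oss87} M.~Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Annals of Probability}, 1987.

\bibitem{RST11} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: Stochastic and constrained adversaries. arXiv:1104.5070, 2011.

\bibitem{Smo93} R.~Smolensky. On representations by low-degree polynomials. In \emph{FOCS}, 1993.

\bibitem{VBRS26} S.~Voitovych, A.~Block, A.~Rakhlin, and A.~Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.

\end{thebibliography}

\end{document}
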